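\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\allowdisplaybreaks[1]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\II}[1]{\ensuremath{(\mathrm{II}_{#1})}}
\numberwithin{equation}{section}

\begin{document}

\title{A Characterization of Myopic Optimality in the\\
Two-armed Bandit Problem without Feldman's Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Lin and Zhang determined when the myopic strategy maximizes expected utility in Feldman's bandit, where two hypotheses interchange the distributions of the arms. We remove this symmetry. For four arbitrary distributions and a general utility function, we give a necessary and sufficient condition for the myopic threshold strategy to be optimal up to any given horizon. As applications, we extend Kelley's characterization from Bernoulli arms to arbitrary arms, and from linear utility to every nondecreasing utility. We also prove a converse to the two-armed Nouiehed--Ross conjecture: under an exponential moment assumption, Feldman's model is the only nontrivial two-armed bandit in which the total payoff can be stochastically maximized for every prior.
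\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a bandit problem an agent chooses repeatedly between arms whose payoff distributions are not fully known. Each choice brings both a payoff and information about later payoffs. The subject goes back to Thompson \cite{Thompson1933}, and Berry and Fristedt \cite{Berry1985} give an account of its Bayesian theory.

We study the general bandit with two arms and two hypotheses. Given distributions $F_1,F_2,G_1,G_2$ on $\R$, the payoffs of $X$-arm and $Y$-arm are distributed as follows:
\begin{equation}\label{bandit}
	\begin{array}{rccc}
		&&X&Y\\
		(\xi_0)&H_1:&F_1&G_1\\
		(1-\xi_0)&H_2:&F_2&G_2.
	\end{array}
\end{equation}
Here $\xi_0$ is the prior probability of $H_1$, and $\xi_i$ will be its posterior probability after $i$ trials. \emph{Feldman's model} is the symmetric case $G_1=F_2$, $G_2=F_1$.

Suppose that $X$-arm has the larger mean under $H_1$ and $Y$-arm has the larger mean under $H_2$. An agent who looks only at the next expected payoff then follows, for a certain $\tau\in(0,1)$, the \emph{myopic strategy} $\M_\tau$: choose $X$-arm in trial $i$ exactly when $\xi_{i-1}\ge\tau$. This strategy ignores the value of information, and it is natural to ask when nothing is lost by doing so.

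Bradt, Johnson and Karlin \cite{Bradt1956} found the first cases of optimality, for Bernoulli arms. Feldman \cite{Feldman1962} proved that $\M_{1/2}$ maximizes the expected total payoff in the symmetric model, and Rodman \cite{Rodman1978} carried this over to many arms. For the asymmetric model \eqref{bandit}, Kelley \cite{Kelley1974} gave a necessary and sufficient condition when the arms are Bernoulli and the utility is linear. Keener \cite{Keener1985} treated two hypotheses with an infinite horizon and an additive criterion, and expressed the optimal threshold through ladder variables and Spitzer series.

Nonlinear utilities entered with the conjecture of Nouiehed and Ross \cite{Nouiehed2018} that the myopic strategy stochastically maximizes the number of wins. Chen, Lin and Zhang \cite{Chen2022} settled its two-armed case. Their main theorem states that in Feldman's model, $\M_{1/2}$ maximizes the expectation of a utility $\varphi$ of the final fund, for all horizons, priors and initial funds, if and only if
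\begin{equation}\label{eq:CLZ}
	\int_\R\varphi(x+z)F_1(\ud z)\ge\int_\R\varphi(x+z)F_2(\ud z)\quad\text{for all }x\in\R.
\end{equation}
In their proof, as in Feldman's, symmetry shows that the arms are equally good at $\xi_0=1/2$ for every horizon. No such argument is available in Model \eqref{bandit}.

In this paper we obtain a necessary and sufficient condition for Model \eqref{bandit}, with no restriction on the four distributions or on $\varphi$ beyond integrability. Let $\delta_1(x)$ be the gain in expected utility from playing $X$-arm rather than $Y$-arm once under $H_1$, with fund $x$. Let $\delta_2(x)$ be the gain from playing $Y$-arm rather than $X$-arm once under $H_2$. Theorem \ref{thm:main} shows that $\M_\tau$ is optimal for all priors, all funds and all horizons up to $N$ if and only if
\[
	\delta:=\tau\delta_1=(1-\tau)\delta_2\ge0
\]
and, for $1\le n<N$ and all $x$,
\begin{equation}\label{eq:intro}
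	\int_{\R^n}\delta\Bigl(x+\sum_{i=1}^nz_i\Bigr)\,\ud(F_1^{\otimes n}-F_2^{\otimes n})^+
	=\int_{\R^n}\delta\Bigl(x+\sum_{i=1}^nz_i\Bigr)\,\ud(G_2^{\otimes n}-G_1^{\otimes n})^+.
\end{equation}
Each side of \eqref{eq:intro} involves only a sample of fixed size from one arm. In Feldman's model the two sides coincide, and we recover the theorem of \cite{Chen2022}.

The criterion has three main applications. First, for linear utility it says that the myopic strategy is optimal exactly when, for every $n$, the total variation distance between the hypotheses after $n$ observations is the same for both arms. Second, for Bernoulli arms it can be solved explicitly for every nondecreasing utility. Both results extend Kelley's theorem. Third, it shows how special the conclusion of \cite{Chen2022} is. Among two-armed bandits with exponential moments and any finite number of hypotheses, Feldman's model is the only nontrivial one that has a stochastically optimal strategy for every prior.

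The recursion and the monotonicity argument that we use come from \cite{Feldman1962,Kelley1974,Rodman1978,Chen2022}. Symmetry is replaced by a Wiener--Hopf factorization, in the algebraic form developed from Spitzer's identity \cite{Spitzer1956} by Wendel \cite{Wendel1958} and Baxter \cite{Baxter1960}. The idea of applying fluctuation theory to this bandit is Keener's \cite{Keener1985}. Here we apply it to the finite-horizon recursion itself, in an algebra that records the payoff together with the likelihoods. This gives one exact condition for each horizon and allows nonlinear utilities.

Section \ref{sec:notations} sets up the model and the algebra. Section \ref{sec:main_results} begins with dynamic programming, continues with the main theorem and its proof, and ends with the applications.

\section{Preliminaries}
\label{sec:notations}

Let $X_i$ and $Y_i$ be the payoffs of the two arms in trial $i$. Under each hypothesis these variables are independent, with the distributions in \eqref{bandit}. A strategy is a sequence $\theta=\{\theta_1,\theta_2,\dots\}$ with values in $\{0,1\}$, and it receives
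\[
	Z_i^\theta=\theta_iX_i+(1-\theta_i)Y_i,\qquad S_n^\theta=Z_1^\theta+\dots+Z_n^\theta.
\]
Only the chosen arm is observed, so $\theta_1$ is constant and $\theta_i$ is a Borel function of $Z^\theta_1,\dots,Z^\theta_{i-1}$. The set of strategies for $n$ trials is $\Theta_n$. As in \cite{Chen2022}, the \emph{$(\xi_0,n,x)$-bandit} is the problem with prior $\xi_0$, horizon $n$ and initial fund $x$.

For a signed measure $\kappa$ and a function $\psi$ on $\R$, write
\[
	\kappa\psi(x)=\int_\R\psi(x+s)\,\kappa(\ud s).
\]
Put $\Lambda=F_1+F_2+G_1+G_2$, and let $f_1,f_2,g_1,g_2:\R\to[0,1]$ be Borel densities of the four distributions with respect to $\Lambda$. A \emph{utility function} is a Borel function $\varphi:\R\to\R$ such that
\begin{equation}\label{eq:integrable}
	\Lambda^{*n}|\varphi|(x)<\infty\quad\text{for all }n\ge0,\ x\in\R.
\end{equation}
This only asks that expected utilities be finite.

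It is convenient to leave the weights of the hypotheses unnormalized. With $E_j$ denoting expectation under $H_j$, define for $a,b\ge0$
\[
	W_n(a,b,x,\theta)=aE_1[\varphi(x+S_n^\theta)]+bE_2[\varphi(x+S_n^\theta)].
\]

\noindent{\bf Problem.} For the $(\xi_0,n,x)$-bandit, maximize $W_n(\xi_0,1-\xi_0,x,\theta)$ over $\theta\in\Theta_n$.
\medskip

We call $(a,b,x)$ the \emph{state}. The posterior probability of $H_1$ in this state is $a/(a+b)$. A payoff $z$ from $X$-arm leads to the state $(af_1(z),bf_2(z),x+z)$, and similarly for $Y$-arm. The strategy $\M_\tau$ chooses $X$-arm exactly when $(1-\tau)a\ge\tau b$.

The first lemma is the decomposition at the first trial used in \cite{Feldman1962,Chen2022}.

\begin{lem}\label{lem:first}
	Let $\theta\in\Theta_n$, and let $\theta[z]\in\Theta_{n-1}$ be its continuation after a first payoff $z$. If $\theta_1=1$, then
	\[
		W_n(a,b,x,\theta)=\int_\R W_{n-1}\bigl(af_1(z),bf_2(z),x+z,\theta[z]\bigr)\Lambda(\ud z).
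	\]
	If $\theta_1=0$, the same holds with $g_1,g_2$ in place of $f_1,f_2$.
\end{lem}
\begin{proof}
	Under $H_j$, the vector $(Z_1^\theta,\dots,Z_n^\theta)$ has density
	\[
		\prod_{i=1}^n\bigl(\theta_if_j(z_i)+(1-\theta_i)g_j(z_i)\bigr)\le1
	\]
	with respect to $\Lambda^{\otimes n}$. By \eqref{eq:integrable} we may apply Fubini's theorem and integrate over $z_1$ last.
\end{proof}

The effect of several trials on the state is described by a triple $(p,q,s)$, consisting of two likelihoods and a total payoff. Such triples form the commutative semigroup $[0,1]^2\times\R$, with
\[
	(p,q,s)(p',q',s')=(pp',qq',s+s').
\]
Let $\Lambda_m=\sum_{k=0}^m\Lambda^{*k}$. Let $\mathcal K$ be the space of finite signed measures $K$ on this semigroup such that the third marginal of $|K|$ is at most $C\Lambda_m$ for some $C,m$. Let $\mathcal H$ be the space of Borel functions of the state such that $|h(a,b,x)|\le C(a+b)\Lambda_m|\varphi|(x)$ for some $C,m$. For $K\in\mathcal K$ and $h\in\mathcal H$, put
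\[
	Kh(a,b,x)=\int h(ap,bq,x+s)\,K(\ud p,\ud q,\ud s).
\]
Let $K^{(1)}$ and $K^{(2)}$ be the third marginals of the measures $pK$ and $qK$.

\begin{lem}\label{lem:algebra}
	Under convolution, $\mathcal K$ is a commutative algebra with unit. For $K,L\in\mathcal K$ and $h\in\mathcal H$, the following hold.

	1) $Kh\in\mathcal H$ and $K(Lh)=(KL)h$.

	2) $(KL)^{(j)}=K^{(j)}*L^{(j)}$ for $j=1,2$. If $h=a\psi_1(x)+b\psi_2(x)$, then $Kh=aK^{(1)}\psi_1+bK^{(2)}\psi_2$.

	3) If $K$ and $L$ are carried by $\{p\le q\}$, so is $KL$. The same is true of $\{p\ge q\}$.
\end{lem}
\begin{proof}
	The measure $\Lambda_m*\Lambda_l$ is bounded by a multiple of $\Lambda_{m+l}$. Hence $KL\in\mathcal K$, $Kh\in\mathcal H$, and all the integrals converge absolutely. The identities follow from Fubini's theorem. Part 3) holds because both sets are closed under the semigroup operation.
\end{proof}

One trial of $X$-arm is represented by the image $T_X\in\mathcal K$ of $\Lambda$ under $z\mapsto(f_1(z),f_2(z),z)$. We define $T_Y$ in the same way from $g_1,g_2$.

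\section{Main results}
\label{sec:main_results}

We begin with the dynamic programming property, which was proved for Feldman's model in \cite{Chen2022}. Define functions in $\mathcal H$ by $V_0(a,b,x)=(a+b)\varphi(x)$ and
\begin{equation}\label{eq:DP}
	V_n=\max\{T_XV_{n-1},\,T_YV_{n-1}\},\qquad D_n=T_XV_{n-1}-T_YV_{n-1}.
\end{equation}
They are \emph{homogeneous}, that is, $h(ca,cb,x)=c\,h(a,b,x)$ for $c\ge0$.

\begin{thm}\label{thm:DP}
	The maximum of $W_n$ over strategies beginning with $X$-arm is $T_XV_{n-1}$, and over those beginning with $Y$-arm it is $T_YV_{n-1}$. A strategy is optimal if, whenever $k$ trials remain, it chooses $X$-arm where $D_k>0$ and $Y$-arm where $D_k<0$. The function $\xi\mapsto D_n(\xi,1-\xi,x)$ is continuous on $(0,1)$.
\end{thm}
\begin{proof}
	Suppose that $W_{n-1}\le V_{n-1}$, with equality for the strategies described. This is trivial for $n=1$. By Lemma \ref{lem:first}, a strategy beginning with $X$-arm has $W_n\le T_XV_{n-1}$, with equality if it continues as described. The same applies to $Y$-arm. Such strategies exist because each $D_k$ is Borel. This proves the first two assertions by induction.

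	As functions of $\xi$, both maxima are finite suprema of affine functions. They are therefore convex, and continuous on $(0,1)$.
\end{proof}

In particular, an optimal strategy can begin with $X$-arm only if $D_n\ge0$, and with $Y$-arm only if $D_n\le0$. For one trial,
\begin{equation}\label{eq:D1}
	D_1=a\delta_1(x)-b\delta_2(x),\qquad
	\delta_1=(F_1-G_1)\varphi,\quad\delta_2=(G_2-F_2)\varphi.
\end{equation}
Let $\mu_n$ and $\nu_n$ be the images of
\[
	(F_1^{\otimes n}-F_2^{\otimes n})^+\quad\text{and}\quad(G_2^{\otimes n}-G_1^{\otimes n})^+
\]
under $(z_1,\dots,z_n)\mapsto z_1+\dots+z_n$. The positive parts are taken on $\R^n$, before summation. We can now state the main theorem.

\begin{thm}\label{thm:main}
	Let $\tau\in(0,1)$ and $N\ge1$. The strategy $\M_\tau$ is optimal in the $(\xi_0,n,x)$-bandit for all $n\le N$, $\xi_0\in[0,1]$ and $x\in\R$ if and only if
	\begin{equation}\label{conditionI}
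		\delta(x):=\tau\delta_1(x)=(1-\tau)\delta_2(x)\ge0\quad\text{for all }x\in\R,\tag{I}
	\end{equation}
	and, for each $n$ with $1\le n<N$,
	\begin{equation}
		\mu_n\delta(x)=\nu_n\delta(x)\quad\text{for all }x\in\R.\tag{$\mathrm{II}_n$}
	\end{equation}
\end{thm}

\begin{rem}
	In Feldman's model, $\delta_1=\delta_2$ and $\mu_n=\nu_n$. With $\tau=1/2$, Condition \eqref{conditionI} becomes \eqref{eq:CLZ} and every \II{n} holds automatically. This gives the main theorem of \cite{Chen2022}.
\end{rem}

\begin{rem}
	Call the strategy that chooses $X$-arm exactly when $D_1\ge0$ the \emph{one-step strategy}. When $\delta_1,\delta_2>0$, it is of the form $\M_\tau$ precisely if $\delta_1/\delta_2$ is constant. This is automatic for linear utility, for exponential utility and for Bernoulli arms. Otherwise its threshold varies with the fund. We give no criterion for an individual utility in that situation, but Corollary \ref{cor:greedy} determines when the one-step strategy is optimal for all increasing utilities.
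\end{rem}

\begin{rem}
	Outside Feldman's model the shape of $\varphi$ matters. Let $X$-arm pay $1,2,5$ and $Y$-arm pay $0,3,4$, with probabilities
	\[
		F_1=(\tfrac16,\tfrac13,\tfrac12),\quad F_2=(\tfrac12,\tfrac13,\tfrac16),\quad
		G_1=(\tfrac14,\tfrac23,\tfrac1{12}),\quad G_2=(\tfrac1{12},\tfrac23,\tfrac14).
	\]
	After the mass at each $z$ is multiplied by $2^{-z}$, the vectors for $F_1$ and $G_2$ agree, and so do those for $F_2$ and $G_1$. For $\varphi(x)=-2^{-x}$ it follows that \eqref{conditionI} and all \II{n} hold with $\tau=1/2$, so $\M_{1/2}$ is always optimal. For $\varphi(x)=x$, Condition \eqref{conditionI} again holds with $\tau=1/2$. But \II{1} fails, since $\mu_1$ has mass $1/3$ and $\nu_1$ has mass $1/6$.
\end{rem}

The proof rests on three lemmas. Call $h\in\mathcal H$ \emph{monotone} if it is nondecreasing in $a$ and nonincreasing in $b$, and write $h^\pm=\max\{\pm h,0\}$. The first lemma is Feldman's recursion, which does not need symmetry.

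\begin{lem}\label{lem:recursion}
	For $n\ge1$,
	\begin{equation}\label{eq:recursion}
		D_{n+1}=T_XD_n^+-T_YD_n^-.
	\end{equation}
	If $\delta_1,\delta_2\ge0$, then every $D_n$ is monotone.
\end{lem}
\begin{proof}
	By \eqref{eq:DP}, $V_n=T_YV_{n-1}+D_n^+=T_XV_{n-1}+D_n^-$. Apply $T_X$ to the first expression and $T_Y$ to the second, and subtract. Since $T_XT_Y=T_YT_X$, we obtain \eqref{eq:recursion}.

	If $\delta_1,\delta_2\ge0$, then $D_1$ is monotone. If $D_n$ is monotone, so are $D_n^+$ and $-D_n^-$. The positive measures $T_X$ and $T_Y$ preserve this property.
\end{proof}

Fix $\tau$. Call $h\in\mathcal H$ \emph{balanced} if it is homogeneous and monotone, and $h(\tau,1-\tau,x)=0$ for all $x$. Such a function vanishes wherever $(1-\tau)a=\tau b$. Hence, for $p,q\ge0$,
\begin{equation}\label{eq:sign}
	h(\tau p,(1-\tau)q,x)\ \begin{cases}\ge0,&\text{if }p\ge q,\\ \le0,&\text{if }p\le q.\end{cases}
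\end{equation}
Our task is to decide when the functions $D_n$ are balanced.

Split the powers of $T_X$ and $T_Y$ by restriction:
\begin{align*}
	P_n&=T_X^n\big|_{\{p>q\}},& P_n'&=T_X^n\big|_{\{p\le q\}},&
	Q_n&=T_Y^n\big|_{\{p<q\}},& Q_n'&=T_Y^n\big|_{\{p\ge q\}}.
\end{align*}
Put $P=\sum_{n\ge1}t^nP_n/n$, and define $P',Q,Q'$ likewise. All series in $t$ are formal, so no question of convergence arises. We write $[t^n]$ for the coefficient of $t^n$.

\begin{lem}\label{lem:WH}
	Let $h_1,h_2,\dots$ and $u_0,u_1,\dots$ belong to $\mathcal H$ and satisfy
	\[
		h_1=u_0,\qquad h_{k+1}=T_Xh_k^+-T_Yh_k^-+u_k\quad(k\ge1).
	\]
	Put $u=\sum_{k\ge0}t^ku_k$. If $h_1,\dots,h_n$ are balanced, then
	\[
		h_{n+1}(\tau,1-\tau,x)=[t^n]\,\bigl(e^{P+Q}u\bigr)(\tau,1-\tau,x).
	\]
\end{lem}
\begin{proof}
	Let $\mathbf h^\pm=\sum_{k\ge0}t^kh_{k+1}^\pm$. The recursion says that
	\[
		(1-tT_X)\mathbf h^+-(1-tT_Y)\mathbf h^-=u.
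	\]
	Since $P+P'=-\log(1-tT_X)$, we have $1-tT_X=e^{-P-P'}$. Likewise $1-tT_Y=e^{-Q-Q'}$. Multiplying by $e^{P+Q}$ and using commutativity, we get
	\begin{equation}\label{eq:WH}
		e^{Q-P'}\mathbf h^+-e^{P-Q'}\mathbf h^-=e^{P+Q}u.
	\end{equation}
	Write $e^{Q-P'}=1+\sum_{j\ge1}t^jK_j$ and $e^{P-Q'}=1+\sum_{j\ge1}t^jL_j$. By Lemma \ref{lem:algebra}, each $K_j$ is carried by $\{p\le q\}$ and each $L_j$ by $\{p\ge q\}$. The coefficient of $t^n$ on the left of \eqref{eq:WH} is
	\[
		h_{n+1}+\sum_{j=1}^n\bigl(K_jh_{n+1-j}^+-L_jh_{n+1-j}^-\bigr).
	\]
	At the state $(\tau,1-\tau,x)$, every term of the sum is zero by \eqref{eq:sign}.
\end{proof}

The right side in Lemma \ref{lem:WH} no longer contains the unknown functions $h_k$. We now evaluate it for the bandit.

\begin{lem}\label{lem:formula}
	Assume \eqref{conditionI}. Let $n\ge1$, and suppose that \II{k} holds for $1\le k<n$. Then $D_1,\dots,D_n$ are balanced, and
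	\begin{equation}\label{eq:formula}
		D_{n+1}(\tau,1-\tau,x)=\frac{\mu_n\delta(x)-\nu_n\delta(x)}{n}.
	\end{equation}
	Consequently, under \eqref{conditionI}, the functions $D_1,\dots,D_N$ vanish at $(\tau,1-\tau,x)$ for all $x$ if and only if \II{k} holds for $1\le k<N$.
\end{lem}
\begin{proof}
	Let $R_j=P^{(j)}+Q^{(j)}$ for $j=1,2$. These are series whose coefficients are measures on $\R$, multiplied by convolution. By \eqref{eq:D1}, \eqref{conditionI} and Lemma \ref{lem:algebra},
	\begin{equation}\label{eq:rhs}
		\bigl(e^{P+Q}D_1\bigr)(\tau,1-\tau,\cdot)=\bigl(e^{R_1}-e^{R_2}\bigr)\delta.
	\end{equation}
	The measure $T_X^k$ is the image of $\Lambda^{\otimes k}$ under
	\[
		(z_1,\dots,z_k)\mapsto\Bigl(\prod_if_1(z_i),\prod_if_2(z_i),\sum_iz_i\Bigr).
	\]
	Hence $P_k^{(1)}-P_k^{(2)}$, the third marginal of $(p-q)^+T_X^k$, equals $\mu_k$. In the same way $Q_k^{(1)}-Q_k^{(2)}=-\nu_k$. Therefore
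	\begin{equation}\label{eq:Gamma}
		\Gamma:=R_1-R_2=\sum_{k\ge1}\frac{t^k}{k}(\mu_k-\nu_k).
	\end{equation}
	The right side of \eqref{eq:rhs} is $U(\Gamma\delta)$, where
	\[
		U=e^{R_2}\sum_{j\ge0}\frac{\Gamma^j}{(j+1)!}
	\]
	has constant term $1$. If \II{k} holds for $k<n$, then $\Gamma\delta$ has no terms of degree below $n$. So the coefficient of $t^n$ in \eqref{eq:rhs} is $(\mu_n\delta-\nu_n\delta)/n$.

	We now use induction on $n$. By \eqref{conditionI}, $D_1$ is balanced. If $D_1,\dots,D_n$ are balanced, Lemma \ref{lem:WH} with $h_k=D_k$ and $u=D_1$ gives \eqref{eq:formula}. The function $D_{n+1}$ is homogeneous, and it is monotone by Lemma \ref{lem:recursion}. So it is balanced exactly when \II{n} holds, which completes the induction. For the ``only if'' part of the last assertion, apply \eqref{eq:formula} to the least $n$ for which \II{n} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
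	Suppose that \eqref{conditionI} holds, and that \II{n} holds for $n<N$. By Lemma \ref{lem:formula}, $D_1,\dots,D_N$ are balanced. By \eqref{eq:sign}, each of them is nonnegative where $\M_\tau$ chooses $X$-arm and nonpositive where it chooses $Y$-arm. Theorem \ref{thm:DP} shows that $\M_\tau$ is optimal for every horizon $n\le N$.

	Conversely, suppose that $\M_\tau$ is optimal as stated, and let $n\le N$. By Theorem \ref{thm:DP}, $D_n(\xi,1-\xi,x)$ is nonnegative for $\xi\ge\tau$, nonpositive for $\xi<\tau$, and continuous at $\tau$. Hence $D_n(\tau,1-\tau,x)=0$. For $n=1$ this gives $\tau\delta_1=(1-\tau)\delta_2$, and also $\delta_1(x)=D_1(1,0,x)\ge0$. Thus \eqref{conditionI} holds. The last assertion of Lemma \ref{lem:formula} now gives \II{n} for $n<N$.
\end{proof}

We turn to the applications. The first two corollaries extend Kelley's theorem \cite{Kelley1974}, one to arbitrary distributions and the other to arbitrary nondecreasing utilities. Let
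\[
	d_n^X=\sup_A|F_1^{\otimes n}(A)-F_2^{\otimes n}(A)|,\qquad
	d_n^Y=\sup_A|G_1^{\otimes n}(A)-G_2^{\otimes n}(A)|.
\]
These total variation distances are the masses of $\mu_n$ and $\nu_n$.

\begin{cor}[Linear utility]\label{cor:linear}
	Let $\varphi(x)=x$. Suppose that the differences of means $\delta_1,\delta_2$ are positive, and put $\tau=\delta_2/(\delta_1+\delta_2)$.

	1) The myopic strategy $\M_\tau$ is optimal for all priors and all horizons up to $N$ if and only if $d_n^X=d_n^Y$ for $1\le n<N$.

	2) If $d_n^X\ge d_n^Y$ for $1\le n<N$, then $X$-arm is an optimal first choice for every $\xi_0\ge\tau$ and every horizon up to $N$.
\end{cor}
\begin{proof}
	Part 1) is Theorem \ref{thm:main} with $\delta$ a positive constant. For part 2), put
	\[
		c(t)=\sum_{k\ge0}c_kt^k=\exp\sum_{k\ge1}\frac{t^k}{k}\bigl(d_k^X-d_k^Y\bigr).
	\]
	Then $c_0=1$ and $c_k\ge0$ for $k<N$. Define $h_k$ as in Lemma \ref{lem:WH}, with $u=a\delta_1-c(t)b\delta_2$. By induction, for $k\le N$ the function $h_k$ is homogeneous, monotone and at most $D_k$.

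	Let $R_j(\R)$ be the series of total masses of $R_j$. By \eqref{eq:Gamma},
	\[
		\bigl(e^{P+Q}u\bigr)(\tau,1-\tau,x)=\delta\bigl(e^{R_1(\R)}-c(t)e^{R_2(\R)}\bigr)=0.
	\]
	Lemma \ref{lem:WH} shows successively that $h_1,\dots,h_N$ are balanced. Hence $D_k\ge h_k\ge0$ at $(\xi_0,1-\xi_0,x)$ for $\xi_0\ge\tau$ and $k\le N$.
\end{proof}

\begin{rem}
	The two arms need not resemble each other. Let $F_1,F_2,G_2$ be uniform on $[0,2]$, $[0,1]$, $[1,2]$, respectively. Let $G_1$ have density $1/2$ on $[0,1]$ and $2-z$ on $(1,2]$. Then $d_n^X=d_n^Y=1-2^{-n}$, so $\M_{12/13}$ maximizes the expected total payoff for every horizon.
\end{rem}

\begin{rem}
	No fixed number of the conditions \II{n} is enough. For $0<\varepsilon<1/4$, let $F_1=G_2$ be Bernoulli$(1-\varepsilon)$ and let $F_2$ be Bernoulli$(1/2)$. Let $G_1$ give masses $1/4,1/4,1/2$ to $-1,0,1$. Let $N$ be the least integer with $4\varepsilon(2-2\varepsilon)^{N-1}>1$. For $n<N$ only the sample $(1,\dots,1)$ contributes to $\mu_n$ or $\nu_n$, so $d_n^X=d_n^Y$. For $n=N$, every sample contributes at least as much to $\nu_N$ as to $\mu_N$, and those with one zero and $N-1$ ones contribute strictly more. So for linear utility the myopic strategy is optimal up to horizon $N$ but not at $N+1$. Here $N\to\infty$ as $\varepsilon\to0$.
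\end{rem}

Renaming both the arms and the hypotheses interchanges $(F_1,F_2,\mu_n,\tau)$ with $(G_2,G_1,\nu_n,1-\tau)$. This is what ``by symmetry'' means below.

\begin{cor}[Bernoulli arms]\label{cor:Bernoulli}
	Let $F_1,F_2,G_2,G_1$ be Bernoulli with respective parameters $\alpha,\beta,\alpha',\beta'\in(0,1)$, where $\alpha>\beta'$ and $\alpha'>\beta$. Let $\varphi$ be nondecreasing and nonconstant, and put
	\[
		\psi(x)=\varphi(x+1)-\varphi(x),\qquad\tau=\frac{\alpha'-\beta}{\alpha-\beta'+\alpha'-\beta}.
	\]
	The myopic strategy $\M_\tau$ is optimal in every $(\xi_0,n,x)$-bandit if and only if one of the following holds:

	(a) $\alpha'=\alpha$ and $\beta'=\beta$;

	(b) $\alpha+\beta'=\alpha'+\beta=1$, and $\psi(x+1)=\psi(x)$ for all $x$.
\end{cor}
\begin{proof}
	Condition \eqref{conditionI} holds, with $\delta$ a positive multiple of $\psi$, and $\psi\not\equiv0$. In case (a), $\mu_n=\nu_n$. In case (b), $\mu_n$ and $\nu_n$ are measures on the integers with equal mass, and $\psi$ has period $1$. So all \II{n} hold in both cases.

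	Conversely, assume all \II{n}. We first record what they imply if $\psi(x+1)=r\psi(x)$ for all $x$. Then $r>0$, and \II{n} says that
	\[
		m_n(\alpha,\beta)=\sum_{k=0}^n\binom nk r^k\bigl(\alpha^k(1-\alpha)^{n-k}-\beta^k(1-\beta)^{n-k}\bigr)^+
	\]
	equals $m_n(\alpha',\beta')$. Let $\kl(y,\alpha)=y\log\frac y\alpha+(1-y)\log\frac{1-y}{1-\alpha}$ and
	\[
		J(\alpha,\beta)=\Bigl\{y\in[0,1]:y\log\frac\alpha\beta\ge(1-y)\log\frac{1-\beta}{1-\alpha}\Bigr\}.
	\]
	This interval contains $[\alpha,1]$ if $\alpha>\beta$, and $[0,\alpha]$ if $\alpha<\beta$. For $\alpha\ne\beta$, Stirling's formula gives
	\[
		\gamma(\alpha,\beta):=\lim_{n\to\infty}\frac1n\log m_n(\alpha,\beta)
		=\max_{y\in J(\alpha,\beta)}\{y\log r-\kl(y,\alpha)\}.
	\]
	Indeed, only terms with $k/n\in J(\alpha,\beta)$ contribute, and the subtracted term is negligible when $k/n$ tends to an interior point. The maximum over all of $[0,1]$ is $\log(1-\alpha+r\alpha)$, attained at $r\alpha/(1-\alpha+r\alpha)$. We must have $\gamma(\alpha,\beta)=\gamma(\alpha',\beta')$.

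	Since $(\alpha-\beta)+(\alpha'-\beta')>0$, we may assume by symmetry that $\alpha>\beta$. Condition \II{1} reads
	\[
		(\alpha-\beta)\psi(x+1)=(\alpha'-\beta')^+\psi(x+1)+(\beta'-\alpha')^+\psi(x),
	\]
	so $\alpha'\ne\beta'$. Suppose that $\alpha'<\beta'$. Then $\beta<\alpha'<\beta'<\alpha$, and $\psi(x+1)=r\psi(x)$ with $r=(\beta'-\alpha')/(\alpha-\beta)<1$. This gives the contradiction
	\[
		\gamma(\alpha,\beta)\le\log(1-\alpha+r\alpha)<\log(1-\alpha'+r\alpha')=\gamma(\alpha',\beta').
	\]
	Hence $\alpha'-\beta'=\alpha-\beta>0$. If $\alpha'=\alpha$, we have (a). Otherwise assume by symmetry that $\alpha<\alpha'$, and put $s=\alpha+\beta$ and $s'=\alpha'+\beta'$. We have
	\[
		\mu_2\psi(x)=(\alpha-\beta)\bigl(s\psi(x+2)+2(1-s)^+\psi(x+1)\bigr),
	\]
	and similarly for $\nu_2$. So \II{2} gives $\psi(x+1)=r\psi(x)$ for all $x$, with
	\begin{equation}\label{eq:r}
		r=2\,\frac{(1-s)^+-(1-s')^+}{s'-s}.
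	\end{equation}

	If $r>1$, then $\gamma(\alpha,\beta)=\log(1-\alpha+r\alpha)<\log(1-\alpha'+r\alpha')=\gamma(\alpha',\beta')$, which is impossible. Suppose that $r<1$. Since $\alpha'/\beta'<\alpha/\beta$ and $\frac{1-\beta'}{1-\alpha'}>\frac{1-\beta}{1-\alpha}$, we have $J(\alpha',\beta')\subset J(\alpha,\beta)$. Let $y'$ attain $\gamma(\alpha',\beta')$. If $y'>\alpha$, then
	\[
		\gamma(\alpha,\beta)\ge\alpha\log r>y'\log r\ge\gamma(\alpha',\beta').
	\]
	If $y'\le\alpha$, then $\kl(y',\alpha)<\kl(y',\alpha')$, and again $\gamma(\alpha,\beta)>\gamma(\alpha',\beta')$.

	Therefore $r=1$. By \eqref{eq:r} this forces $s<1<s'$ and $s+s'=2$. Together with $\alpha-\beta=\alpha'-\beta'$, this is (b).
\end{proof}

Next we show that nothing was lost by considering only threshold strategies. Call a model \emph{uniformly solvable} for $\varphi$ if for each prior there is a single strategy that is optimal for all horizons and all initial funds. For $\varphi=I_{[0,\infty)}$, such a strategy maximizes the probability that $S_n^\theta\ge k$ for all $n$ and all real $k$. This is the property considered by Nouiehed and Ross.

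Say that $X$-arm \emph{dominates} if $F_j\varphi\ge G_j\varphi$ for every hypothesis $H_j$, and similarly for $Y$-arm. In that case \eqref{eq:recursion} shows that all $D_n$ have the same sign. So always playing the dominating arm is optimal under each hypothesis.

\begin{cor}\label{cor:uniform}
	Suppose that neither arm dominates. Model \eqref{bandit} is uniformly solvable for $\varphi$ if and only if, possibly after the arms are renamed, \eqref{conditionI} and all \II{n} hold for some $\tau\in(0,1)$.
\end{cor}
\begin{proof}
	Sufficiency follows from Theorem \ref{thm:main}. For necessity, let $J_X$ be the set of $\xi\in(0,1)$ such that $D_n(\xi,1-\xi,x)\ge0$ for all $n,x$. Define $J_Y$ by the opposite inequality. By Theorem \ref{thm:DP}, these sets are closed in $(0,1)$ and cover it. Neither is the whole interval, since by \eqref{eq:D1} an arm would then dominate. So they share a point $\tau$, and $D_n(\tau,1-\tau,x)=0$ for all $n,x$. In particular $\tau\delta_1=(1-\tau)\delta_2$.

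	Uniform solvability at $\xi_0=1$ shows that $\delta_1$ does not change sign. Renaming the arms if necessary, we obtain \eqref{conditionI}. Lemma \ref{lem:formula} gives all \II{n}.
\end{proof}

For the remaining results we assume that the distributions have \emph{exponential moments}, that is, they integrate $e^{\varepsilon|z|}$ for some $\varepsilon>0$. We write $\widetilde\kappa(\lambda)=\int e^{\lambda z}\kappa(\ud z)$. Two more lemmas are needed.

\begin{lem}\label{lem:rigid}
	Assume exponential moments, $F_1\ne F_2$, and $\mu_n=\nu_n$ for all $n$. Then $\widetilde\mu_n(\lambda)^{1/n}\to\widetilde F_1(\lambda)$ for all $\lambda$ near $0$, and $F_1=G_2$. If also
	\begin{equation}\label{eq:prop}
		\tau(F_1-G_1)=(1-\tau)(G_2-F_2)
	\end{equation}
	for some $\tau\in(0,1)$, then $\tau=1/2$ and $G_1=F_2$.
\end{lem}
\begin{proof}
	The measure $F_1^{*n}-\mu_n$ is the image of $\min\{F_1^{\otimes n},F_2^{\otimes n}\}$ under summation. Bounding the minimum by the geometric mean gives
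	\[
		0\le\widetilde F_1(\lambda)^n-\widetilde\mu_n(\lambda)\le\rho(\lambda)^n,\qquad
		\rho(\lambda)=\int e^{\lambda z}\sqrt{f_1f_2}\,\ud\Lambda.
	\]
	Since $F_1\ne F_2$, we have $\rho(0)<1=\widetilde F_1(0)$. So $\rho<\widetilde F_1$ near $0$, and the limit follows. As $\nu_1=\mu_1\ne0$, we also have $G_1\ne G_2$, and in the same way $\widetilde\nu_n(\lambda)^{1/n}\to\widetilde G_2(\lambda)$ near $0$. Hence $F_1=G_2$.

	Now \eqref{eq:prop} becomes $\tau(G_2-G_1)=(1-\tau)(F_1-F_2)$. Taking positive parts gives $\tau\nu_1=(1-\tau)\mu_1$. Thus $\tau=1/2$, and then $G_1=F_2$.
\end{proof}

Let $\mathcal U$ be the class of nondecreasing, nonaffine functions of at most polynomial growth that are bounded, concave or convex. It contains $I_{[0,\infty)}$.

\begin{lem}\label{lem:cancel}
	Let $\varphi\in\mathcal U$, and let $\eta$ be a finite signed measure such that $|\eta|$ has exponential moments. If $\eta\varphi\equiv0$, then $\eta=0$.
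\end{lem}
\begin{proof}
	Suppose that $\eta\ne0$. The analytic function $\omega\mapsto\widetilde\eta(i\omega)$ has no zero in $0<|\omega|<r$, for some $r>0$. Its product with the Fourier transform of the tempered distribution $\varphi$ is zero. Hence that transform vanishes on $0<|\omega|<r$.

	Choose a Schwartz probability density $k$ whose Fourier transform is supported in $(-r,r)$. The transform of $\varphi*k$ is supported at $0$, so $\varphi*k$ is a polynomial. If $\varphi$ is bounded, this polynomial is constant. That is impossible, because it has the same distinct limits at $\pm\infty$ as $\varphi$.

	If $\varphi$ is concave or convex, the polynomial is monotone and concave or convex, hence affine. But some second difference $\varphi(\cdot+c)-2\varphi+\varphi(\cdot-c)$ is continuous, of one sign and not identically zero. Its convolution with $k$ cannot vanish identically, a contradiction.
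\end{proof}

\begin{cor}[Converse of the two-armed Nouiehed--Ross conjecture]\label{cor:converse}
	Consider a two-armed bandit with finitely many hypotheses $H_j$, given by distinct pairs $(F_j,G_j)$ of distributions with exponential moments. Fix any $\varphi\in\mathcal U$, and suppose that neither arm dominates. The model is uniformly solvable for $\varphi$ if and only if deleting the hypotheses with $F_j=G_j$ leaves exactly two, which, suitably numbered, form Feldman's model and satisfy \eqref{eq:CLZ}.
\end{cor}
\begin{proof}
	Under a hypothesis with $F_j=G_j$, all strategies have the same expected utility. So sufficiency follows from Theorem \ref{thm:main}.

	Suppose that the model is uniformly solvable. Priors concentrated on one hypothesis show that no function $(F_j-G_j)\varphi$ changes sign. By Lemma \ref{lem:cancel}, it vanishes identically only if $F_j=G_j$. Each of the other hypotheses therefore favours one arm, and both kinds occur because neither arm dominates.

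	Let $H_1$ be any hypothesis favouring $X$-arm and $H_2$ any hypothesis favouring $Y$-arm. By Corollary \ref{cor:uniform}, this pair satisfies \eqref{conditionI} and all \II{n}. Lemma \ref{lem:cancel} turns these conditions into \eqref{eq:prop} and
	\[
		(\mu_n-\nu_n)*(F_1-G_1)=0\quad(n\ge1).
	\]
	Since $F_1\ne G_1$ and the transforms are analytic, $\mu_n=\nu_n$. If $F_1=F_2$, then $\nu_1=\mu_1=0$, so $G_1=G_2$, and \eqref{eq:prop} gives the contradiction $F_1=G_1$. Hence Lemma \ref{lem:rigid} applies, and $(F_2,G_2)=(G_1,F_1)$. This holds for every such choice of $H_1$ and $H_2$. As the pairs are distinct, there is only one hypothesis of each kind.
\end{proof}

\begin{rem}
	Finite moments of all orders would not suffice here. Take a Schwartz function $k\ge0$ with $k(0)>0$ and Fourier transform supported in $[-1,1]$. Let $\sigma(\ud z)=-ck'(z)\,\ud z$, and let $\eta$ give mass $c'(-1)^jk(j)$ to each integer $j$. Choose $c,c'>0$ so that $|\sigma|$ and $|\eta|$ have mass $1$. By Poisson summation, the Fourier transform of $\eta$ vanishes on $[-1,1]$. Thus $\sigma(\R)=\eta(\R)=0$ and $\sigma*\eta=0$. Put
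	\[
		F_1=\sigma^++\eta^+,\quad F_2=\sigma^-+\eta^-,\quad G_1=\sigma^-+\eta^+,\quad G_2=\sigma^++\eta^-.
	\]
	For $\varphi\in\mathcal U$, integration by parts gives $\delta_1=\delta_2=\sigma\varphi\ge0$. The two distributions of each arm are mutually singular, so $\mu_n-\nu_n=F_1^{*n}-G_2^{*n}$. This has $F_1-G_2=\eta$ as a convolution factor, so all \II{n} hold. Hence $\M_{1/2}$ is always optimal, although $F_1\ne G_2$.
\end{rem}

Finally we consider the one-step strategy, whose threshold may depend on the fund. We need a lower bound for the advantage of $X$-arm above the threshold.

\begin{lem}\label{lem:lower}
	Assume \eqref{conditionI} and all \II{n}. For $a\ge\tau$ and $n\ge1$,
	\[
		D_{n+1}(a,1-\tau,x)\ge\frac{a-\tau}{n}\,\mu_n\delta_1(x).
	\]
\end{lem}
\begin{proof}
	All $D_k$ are balanced. Put
	\[
		B_k(p,q,x)=D_k(ap,(1-\tau)q,x)-D_k(\tau p,(1-\tau)q,x),
	\]
	so that $B_1=(a-\tau)p\,\delta_1(x)$. Apply \eqref{eq:recursion} to both terms of $B_{k+1}$. By monotonicity, the differences of the integrands are nonnegative, for $T_X$ and for $-T_Y$. Keep only the part of the $T_X$ integral on which $pf_1\ge qf_2$. There both values of $D_k$ are nonnegative by \eqref{eq:sign}, so
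	\[
		B_{k+1}(p,q,x)\ge\int_{\{pf_1\ge qf_2\}}B_k\bigl(pf_1(z),qf_2(z),x+z\bigr)\Lambda(\ud z).
	\]
	Iterating from $p=q=1$ gives
	\[
		D_{n+1}(a,1-\tau,x)\ge(a-\tau)\int_{A_n}\delta_1(x+z_1+\dots+z_n)\,\ud F_1^{\otimes n},
	\]
	where $A_n$ is the set on which $\prod_{i\le k}f_1(z_i)\ge\prod_{i\le k}f_2(z_i)$ for all $k\le n$.

	We finish with the usual cyclic shift argument (cf.\ \cite{Spitzer1956}). If $\prod_{i\le n}f_1(z_i)>\prod_{i\le n}f_2(z_i)$, then some cyclic shift of $(z_1,\dots,z_n)$ lies in $A_n$. To see this, start at an index with $f_2(z_i)=0$ if there is one. Otherwise start just after an index at which the partial product of $f_1/f_2$ is smallest. The integrand is nonnegative, and both it and $F_1^{\otimes n}$ are invariant under the $n$ shifts. So the integral over $A_n$ is at least $\mu_n\delta_1(x)/n$.
\end{proof}

\begin{cor}\label{cor:greedy}
	In Model \eqref{bandit}, assume exponential moments. Suppose that $F_1$ is stochastically larger than $G_1$ and $G_2$ is stochastically larger than $F_2$, with $F_1\ne G_1$ and $G_2\ne F_2$. The one-step strategy is optimal in every $(\xi_0,n,x)$-bandit, for every strictly increasing utility function, if and only if one of the following holds:

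	(a) the model is Feldman's;

	(b) $F_1=G_2$ is the unit mass at $0$, and $F_2(\{0\})=G_1(\{0\})$.
\end{cor}
\begin{proof}
	For strictly increasing $\varphi$ we have $\delta_1,\delta_2>0$, so all $D_n$ are monotone. In case (a), optimality follows from Theorem \ref{thm:main}. In case (b), put $c=F_2(\{0\})$. A nonzero payoff from $X$-arm leads to $a=0$, where $D_n^+=0$. A nonzero payoff from $Y$-arm leads to $b=0$, where $D_n^-=0$. So \eqref{eq:recursion} becomes
	\[
		D_{n+1}(a,b,x)=D_n^+(a,cb,x)-D_n^-(ca,b,x).
	\]
	By induction, $D_n$ is an antisymmetric function of the pair $(a\delta_1(x),b\delta_2(x))$. It therefore vanishes where $D_1$ does. Monotonicity and Theorem \ref{thm:DP} give optimality.

	Conversely, suppose that the one-step strategy is always optimal. Let $\varphi_0(x)=x$, and let $\varphi_\lambda(x)=e^{\lambda x}/\lambda$ for small $\lambda\ne0$. For $\varphi_\lambda$, both $\delta_1$ and $\delta_2$ are positive multiples of $e^{\lambda x}$. So the one-step strategy is $\M_{\tau_\lambda}$, where $\tau_\lambda=\delta_2/(\delta_1+\delta_2)$. Theorem \ref{thm:main} gives $\widetilde\mu_n(\lambda)=\widetilde\nu_n(\lambda)$ near $0$, and hence $\mu_n=\nu_n$ for all $n$.

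	If $F_1=F_2$, then also $G_1=G_2$, contrary to the stochastic orderings. So Lemma \ref{lem:rigid} gives $F_1=G_2$. If this distribution is the unit mass at $0$, then $\mu_1=\nu_1$ gives (b). Otherwise $\widetilde F_1(\lambda)>1+\lambda\int z\,\ud F_1$ for $\lambda\ne0$. Hence there is an open interval $J$ of small nonzero $\lambda$ on which
	\begin{equation}\label{eq:growth}
		\lim_{n\to\infty}\widetilde\mu_n(\lambda)^{1/n}=\widetilde F_1(\lambda)>1.
	\end{equation}

	We claim that $\tau_\lambda=\tau_0$ for $\lambda\in J$. If not, assume by symmetry that $\tau_\lambda<\tau_0$. Put $b=1-\tau_\lambda$, and choose $a>\tau_\lambda$ with $a/(a+b)<\tau_0$. Write $D_n[\varphi]$ to show the utility. Then $D_1[\varphi_0](a,b,x)$ is a negative constant, while $D_1[\varphi_\lambda](a,b,x)$ is a multiple of $e^{\lambda x}$. So we can fix $x$ with $D_1[\varphi_0+\varphi_\lambda](a,b,x)<0$. The one-step strategy for $\varphi_0+\varphi_\lambda$ chooses $Y$-arm in this state, and its optimality gives
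	\[
		D_n[\varphi_0+\varphi_\lambda](a,b,x)\le0\quad\text{for all }n.
	\]
	The term $\varphi_0$ changes $W_n$ by at most $(a+b)(|x|+n\int|z|\,\ud\Lambda)$, whatever the strategy. By Theorem \ref{thm:DP}, it follows that $D_n[\varphi_\lambda](a,b,x)\le Cn$ for some constant $C$. On the other hand, Lemma \ref{lem:lower} gives $D_{n+1}[\varphi_\lambda](a,b,x)\ge C'\widetilde\mu_n(\lambda)/n$ with $C'>0$. This contradicts \eqref{eq:growth} and proves the claim.

	Thus $\tau_0(\widetilde F_1-\widetilde G_1)=(1-\tau_0)(\widetilde G_2-\widetilde F_2)$ on $J$. By analyticity, \eqref{eq:prop} holds with $\tau=\tau_0$, and Lemma \ref{lem:rigid} gives (a).
\end{proof}

\end{document}
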